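# How Much Tolerance Is Enough: Sharp Finite-Sample Gaps for a Fixed Number of Calibrated Forecasters

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust aggregation of calibrated forecasts can be evaluated against binary outcome sequences or against real conditional means. Somu showed that the two values can differ on five days, even when calibration error is allowed. We determine how large the difference can be over $T$ days.

Fix $n$ experts whose reports are exactly calibrated for some binary sequence, and allow an error $0<\varepsilon<1/2$ in every report bin. For $n\ge3$, the largest classification gap has order $T^{\max\{\alpha,2/3\}}$, where
$$\alpha=\frac{\log(n-1)}{\log(n-1)+\log\frac{1+\varepsilon}{1-\varepsilon}},$$
except that the order is $(T\log T)^{2/3}$ when $\alpha=2/3$. For $n\le2$ the order is $T^{2/3}$. For fixed $n\ge3$, a varying tolerance $\varepsilon_T$ makes the gap sublinear exactly when $\varepsilon_T\log T\to\infty$. For $n\ge 3$ and rational $\varepsilon$, approximating the binary value within $T^{\alpha-\gamma}$ is NP-hard for every $\gamma>0$. Thus, when $\alpha\ge2/3$, no polynomial-time method has a better error exponent than the conditional-mean linear program unless P = NP.

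## 1 Finite counts with a tolerance

On day $t\in\{1,\dots,T\}$, expert $i\in\{1,\dots,n\}$ reports $p_{it}\in[0,1]$. A *bin* $B$ consists of the days on which a given expert makes a given report $p_B$. Bins of different experts are counted separately, so each day lies in $n$ bins. Write $v(B)=\sum_{t\in B}v_t$, and let
$$Q_\varepsilon=\{q\in[0,1]^T:\ |q(B)-p_B|B||\le\varepsilon|B|\ \text{ for all }B\},\qquad Y_\varepsilon=Q_\varepsilon\cap\{0,1\}^T .$$
An instance is *calibrated* if $Y_0\ne\emptyset$.

A decision rule $x$ chooses a mixed action $x_t$ over a finite action set, as a function of the profile $(p_{1t},\dots,p_{nt})$. Its payoff is $F(x,q)=\sum_t[(1-q_t)u(x_t,0)+q_tu(x_t,1)]$. The finite and conditional-mean values are
$$V_{\rm fin}=\max_x\min_{q\in Y_\varepsilon}F(x,q),\qquad V_{\rm mean}=\max_x\min_{q\in Q_\varepsilon}F(x,q).$$
Let $\Delta$ be the largest $\ell_1$ distance from a point of $Q_\varepsilon$ to $\operatorname{conv}Y_\varepsilon$. Because $F$ is affine in $q$,
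$$0\le V_{\rm fin}-V_{\rm mean}\le\Delta\cdot\max_a|u(a,1)-u(a,0)|.\tag{1}$$
Define $G_n(T,\varepsilon)$ as the largest value of $V_{\rm fin}-V_{\rm mean}$ over calibrated instances, for the classification payoff $u(a,y)=\mathbf 1\{a=y\}$.

Guo, Li, and Mu [2] introduced the benchmark $V_{\rm fin}$ and evaluated it by a linear program that computes $V_{\rm mean}$. Somu [1] separated the two values with a calibrated five-day instance, whose gap persists for $\varepsilon<1/3$. That instance cannot simply be repeated to give a large gap, because equal reports merge into one bin. In fact, [1] shows that the gap per day tends to zero when any fixed instance is replicated under exact calibration.

We ask how much tolerance makes the gap per day vanish over *all* calibrated instances, and at what rate. Put
$$r=\frac{1+\varepsilon}{1-\varepsilon},\qquad g=(n-1)r,\qquad \varepsilon_n=\frac{\sqrt{n-1}-1}{\sqrt{n-1}+1},$$
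and, for $n\ge3$, put $\alpha=\log(n-1)/\log g$. For such $n$, the conditions $\varepsilon<\varepsilon_n$, $r<\sqrt{n-1}$, and $\alpha>2/3$ are equivalent.

**Theorem 1 (Order of the gap).** *Fix $n\ge1$ and $0<\varepsilon<1/2$. As $T\to\infty$,*
$$G_n(T,\varepsilon)=\begin{cases}\Theta(T^{\alpha}),&\varepsilon<\varepsilon_n,\\ \Theta\big((T\log T)^{2/3}\big),&\varepsilon=\varepsilon_n,\\ \Theta(T^{2/3}),&\varepsilon>\varepsilon_n.\end{cases}$$
*The upper bounds hold for $\Delta$ on every calibrated instance, and hence for every fixed payoff. For $n\ge3$, the estimate $\Theta(T^\alpha)$ is uniform over $0\le\varepsilon\le1/10$.*

**Corollary 2 (Threshold tolerance).** *Fix $n\ge3$ and let $0\le\varepsilon_T<1/2$. Then $G_n(T,\varepsilon_T)=o(T)$ if and only if $\varepsilon_T\log T\to\infty$.*

With three experts, the transition occurs at $\varepsilon_3=3-2\sqrt2\approx0.172$, and a tolerance of $0.01$ gives $\alpha\approx0.972$. A tolerance that decays polynomially, such as $T^{-1/2}$ or $T^{-1/3}$, leaves a linear worst-case gap.

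The exponent comes from two competing effects. A correction made in one bin disturbs the bins of $n-1$ other experts, so the total correction can grow by a factor $n-1$ at each step. The tolerance shrinks the correction per day by a factor $r$ at each step.

Assuming only $Y_\varepsilon\ne\emptyset$ would make the question trivial. If one expert makes $T$ distinct reports in $[0,\varepsilon]$, then $Y_\varepsilon=\{0\}$, while the constant vector $\varepsilon$ lies in $Q_\varepsilon$. The gap is then at least $\varepsilon T$. Proposition 7 shows that, in the $T^\alpha$ upper bound, a margin and a bounded number of reports can replace exact calibration.

## 2 Tolerance damps rounding losses

In this section $0<\varepsilon<1/2$. We assume $n\ge2$, since duplicating a single expert changes neither $Q_\varepsilon$ nor $Y_\varepsilon$.

Fix $y\in Y_0$, and represent $q$ by its *deviation* $d_t=|q_t-y_t|$. This map is an affine isometry of the cube that preserves binary points. The value of $y_t$ divides each bin $B$ into two possibly empty *sides*. If $H$ is one side, $\bar H$ denotes the other. Then $q\in Q_\varepsilon$ exactly when
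$$d(H)-d(\bar H)\le c_H:=\varepsilon|B|\quad\text{for every side }H.\tag{2}$$
Call such a $d$ *admissible*. We first record the Beck–Fiala argument [3] in a form that preserves means.

**Lemma 3 (Rounding).** *Suppose $z\in[0,1]^T$ and every side satisfies $z(H)=0$ or $z(H)-z(\bar H)\le c_H-n$. Then $z$ is a convex combination of admissible binary vectors.*

*Proof.* Start at $z$, and call a bin live while it has more than $n$ fractional coordinates. Each day lies in $n$ bins. So, as long as some coordinate is fractional, there are fewer live bins than fractional coordinates. Some nonzero direction supported on the fractional coordinates therefore preserves the difference between the two sides of every live bin.

Move along this direction or its negative until another coordinate becomes integral, choosing the sign at random so that the mean is unchanged. Repetition gives a random binary vector with mean $z$. Coordinates equal to zero never move. The difference in a bin changes only after the bin has at most $n$ fractional coordinates, so it changes by at most $n$. Every resulting vector satisfies (2). $\square$

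To apply the lemma, we shrink an admissible vector by amounts that vary from bin to bin.

**Lemma 4 (Shrinking).** *For every admissible $d$ there are numbers $\theta_H\in[0,1]$, one for each side, with the following properties. Put $\lambda_t=\max_{H\ni t}\theta_H$ and $z_t=(1-\lambda_t)d_t$. Then $z$ satisfies the hypothesis of Lemma 3, and*
$$\theta_H>0\ \Longrightarrow\ z(H)-z(\bar H)\ge c_H-n.\tag{3}$$

*Proof.* The excess $\xi_H=z(H)-z(\bar H)-c_H+n$ is continuous in $\theta$. By Brouwer's theorem, the map that replaces each $\theta_H$ by the projection of $\theta_H+\xi_H$ onto $[0,1]$ has a fixed point. At that point, $\theta_H>0$ implies $\xi_H\ge0$, and $\theta_H<1$ implies $\xi_H\le0$. If $\theta_H=1$, then $z(H)=0$. $\square$

Fix $d$ and these numbers. For $a\ge0$, define
$$W(a)=\sum_H d(H)\,(\theta_H-a)^+ .$$
This function vanishes for $a\ge1$. Since $(\lambda_t-a)^+\le\sum_{H\ni t}(\theta_H-a)^+$, we have
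$$\|d-z\|_1=\sum_t d_t\lambda_t\le aT+W(a).\tag{4}$$

**Lemma 5 (One step of damping).** *Let $\rho=1/r$ and $K=42n^4/\varepsilon^3$. For $a,b\in(0,1]$,*
$$W(\rho a+b)\le(n-1)W(a)+\frac K{ab}.$$

*Proof.* Call a bin small if $|B|\le n/\varepsilon$, and large otherwise. A calibrated expert has at most $k+1$ bins of size $k$, because their frequencies are distinct. Small bins therefore contribute at most
$$n\sum_{k\le n/\varepsilon}k(k+1)\le 2n^4/\varepsilon^3$$
to any value of $W$.

Call a side active if $\theta_H>0$. Adding (3) for $H$ and $\bar H$ shows that a large bin has at most one active side. Let $H$ be such a side, and write
$$P=d(H),\qquad R_H=\sum_{t\in\bar H}d_t(\lambda_t-a)^+ .$$
We have $z(H)\le(1-\theta_H)P$. By (2), we also have
$$z(\bar H)\ge(1-a)d(\bar H)-R_H\ge(1-a)(P-c_H)-R_H.$$
Substitution into (3) gives
$$\theta_HP\le a(P-c_H)+n+R_H.\tag{5}$$

Next, $P\le|H|$ and $P\le|\bar H|+c_H=(1+\varepsilon)|B|-|H|$. Hence
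$$P\le\tfrac{1+\varepsilon}2|B|-\kappa_H,\qquad\text{where }\ \kappa_H=\Big||H|-\tfrac{1+\varepsilon}2|B|\Big|.$$
Multiplying by $1-\rho=2\varepsilon/(1+\varepsilon)\ge\varepsilon$ yields $P-c_H\le\rho P-\varepsilon\kappa_H$. Also $P\ge z(H)\ge\varepsilon|B|-n$, by (3). With these two facts, (5) implies
$$d(H)(\theta_H-\rho a-b)^+\le R_H+\big(2n-\varepsilon a\kappa_H-\varepsilon b|B|\big)^+.\tag{6}$$

We sum (6) over the active sides of large bins. For the first term, use
$$R_H\le\sum_{t\in\bar H}\ \sum_{H'\ni t}d_t(\theta_{H'}-a)^+ .$$
A pair $(t,H')$ contributes only if $H'$ is active. The side $\bar H$ contains $t$ and is inactive, so there are at most $n-1$ choices for it. Thus
$$\sum_HR_H\le(n-1)W(a).\tag{7}$$

The second term of (6) is at most $2n$. It vanishes unless $|B|<2n/(\varepsilon b)$ and $\kappa_H<2n/(\varepsilon a)$, which leaves at most $\frac{2n}{\varepsilon b}\cdot\frac{5n}{\varepsilon a}$ integer pairs $(|B|,|H|)$. Given the expert and the outcome on $H$, such a pair determines the report and hence the bin. The second terms therefore sum to at most $40n^4/(\varepsilon^2ab)$. Adding the small bins completes the proof. $\square$

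**Proposition 6 (Upper bounds).** *For every calibrated instance and every integer $J\ge0$,*
$$\Delta\le2Tr^{-J}+K\Big(\sum_{j=1}^J(n-1)^{(J-j)/2}r^j\Big)^2.\tag{8}$$
*Consequently all the upper bounds of Theorem 1 hold.*

*Proof.* Let $\sigma_j$ be the $j$th summand in (8), and put $\beta_j=\sigma_j/\sum_k\sigma_k$. Set $a_0=1$ and
$$a_j=\min\{1,\ \rho a_{j-1}+\rho^j\beta_j\}.$$
Then $\rho^j\le a_j\le2\rho^j$, and Lemma 5 gives $W(a_j)\le(n-1)W(a_{j-1})+Kr^{2j}/\beta_j$. Hence
$$W(a_J)\le K\sum_j\sigma_j^2/\beta_j=K\Big(\sum_j\sigma_j\Big)^2.$$
Inequality (4) and Lemmas 3 and 4 prove (8).

If $r>\sqrt{n-1}$, the sum in (8) is $O(r^J)$, and we take $r^J\asymp T^{1/3}$. If $r=\sqrt{n-1}$, the sum equals $Jr^J$, and we take $r^J\asymp(T/\log^2T)^{1/3}$.

If $r<\sqrt{n-1}$, put $K'=K(1-r/\sqrt{n-1})^{-2}$. Then $\Delta\le2Tr^{-J}+K'(n-1)^J$. Choose the largest $J$ with $K'g^J\le T$. Since $r=g^{1-\alpha}<3$, we obtain
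$$\Delta\le3Tr^{-J}\le9\,(K')^{1-\alpha}T^\alpha.\tag{9}$$
When $T<K'$, the final bound follows from $\Delta\le T$.

For $n\ge3$ and $0<\varepsilon\le1/10$, we have $K'=O(n^4\varepsilon^{-3})$ and $1-\alpha\le\log_2r\le6\varepsilon$. Thus $(K')^{1-\alpha}$ is bounded in terms of $n$ alone. At $\varepsilon=0$ we have $\alpha=1$, and the bound is trivial. $\square$

The same argument applies when the experts are only approximately calibrated.

**Proposition 7 (A margin in place of exact calibration).** *Let $n\ge3$, $\delta\ge0$, and $0<\varepsilon<1/2$. Suppose $Y_\delta\neq\emptyset$ and each expert uses at most $m$ reports. At tolerance $\delta+\varepsilon$,*
$$\Delta\le9\,(n^2m/\varepsilon)^{1-\alpha}\,T^\alpha,$$
*where $\alpha$ is computed from the margin $\varepsilon$.*

*Proof.* Measure deviations from some $y\in Y_\delta$. The constraints have the form (2), now with capacities $c_H\ge\varepsilon|B|$. The proofs of Lemmas 3 and 4 and of inequalities (5) and (7) are unchanged.

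Since $2P\le|B|+c_H\le(1+\varepsilon)c_H/\varepsilon$, we have $P-c_H\le\rho P$. By (5), a large bin with active side $H$ contributes at most $R_H+n$ to $W(\rho a)$. A small bin contributes at most $n/\varepsilon$. Therefore
$$W(\rho a)\le(n-1)W(a)+n^2m/\varepsilon,$$
and so $W(\rho^J)\le(n^2m/\varepsilon)(n-1)^J$. Apply (4) and choose $J$ as in (9). $\square$

## 3 Three experts can amplify a small obstruction

In this section $n\ge3$ and $0\le\varepsilon<1/2$. From now on the payoff is classification, and $R=3/(1-2\varepsilon)$.

We construct instances by specifying outcomes $y$ and one partition for each expert. On each part, the expert reports its frequency under $y$. If each expert's frequencies are distinct, the parts are exactly the report bins, and the instance is calibrated.

**Seeds.** A *seed* consists of:

- a set $S$ of $s$ days with outcomes;
- nonempty sets $O_1,\dots,O_n\subseteq S$ of a common size $\tau_1$, on which the outcome is $0$;
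- for each expert $i$, a partition of $S\setminus O_i$ into bins with distinct frequencies.

A vector $d\in[0,1]^S$ is admissible if it satisfies (2) in the seed bins. Its *output* is $\sum_id(O_i)$. It is *balanced* if $d(O_i)$ does not depend on $i$.

**Layers.** We attach $J\ge3$ layers of new days. Layer $j$ has outcome $j\bmod2$ and consists of disjoint cells $A_{j,1},\dots,A_{j,n}$, each of size $N_j$. Put
$$C_{1,i}=O_i,\qquad C_{j+1,i}=\bigcup_{k\ne i}A_{j,k},\qquad\tau_{j+1}=|C_{j+1,i}|=(n-1)N_j .$$

A *plan* lists, for each level $j\le J$, pairs $(h,\ell)$ of positive integers with $\sum\ell=\tau_j$ and $\sum h=N_j$. Following the list, expert $i$ divides $A_{j,i}$ into *heads* of sizes $h$ and $C_{j,i}$ into *tails* of sizes $\ell$. A head and its tail form a bin of level $j$, and they are its two sides. We require:

- **(P1)** Every pair has $h\ge r\ell$. Levels $1$, $J-1$, and $J$ each have a single pair, and $h\ge R\ell$ at the last two levels.
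- **(P2)** The frequencies determined by the pairs differ from one another and from all seed frequencies.

Let $m$ be the number of distinct frequencies in the seed and the levels. Since $N_j\ge2N_{j-1}$, we have $\sum_jN_j\le2N_J$ and $m\le ns+2N_J$.

**The reference deviation.** Choose a *target* $\omega\in[0,n\tau_1]$. Give the bins of levels $1,\dots,J$ either the *full* allowances $c_B=\varepsilon|B|$ or the *rounded* allowances $c_B=\lfloor\varepsilon|B|\rfloor$. Define $d^*$ on the layers recursively, making it constant on each head, with
$$d^*(\text{head})=d^*(\text{tail})+c_B.\tag{10}$$
At level 1, $d^*(\text{tail})$ means $\omega/n$.

By induction, the value of $d^*$ on a head is at most $\varepsilon+(1+\varepsilon)\ell/h$. By (P1), this is at most $1$ everywhere and at most $1/2$ on the last two layers. Our final requirement is:

- **(P3)** On each layer, either $d^*\le1/2$ throughout or $d^*\ge1/2$ throughout.

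By (10), the total $d^*(A_{j,i})$ does not depend on $i$. So (P3) is automatic at a level with a single pair.

Let $f_j$ be the sum of $c_B-\lfloor\varepsilon|B|\rfloor$ over all bins of level $j$.

**Lemma 8 (Amplification).** *Assume (P1)–(P3) and $T\ge5n(s+N_J)$. The construction extends to a calibrated instance on $T$ days, with an explicit number $V^*$, such that:*

*(a) If $\eta\ge0$ and every admissible binary seed vector has output at most $\omega-\eta$, then*
$$V_{\rm fin}\ge V^*+(n-1)^{J-1}\eta+\sum_{j=1}^J(n-1)^{J-j}f_j .$$

*(b) If some balanced admissible seed vector has output $\omega$, then $V_{\rm mean}\le V^*+s+m$.*

*(c) If the vector in (b) is binary, the allowances are rounded, and every level has a single pair, then $V_{\rm fin}\le V^*+s+m$.*

*Proof.* Let $E$ be the set of remaining days. The bound on $T$ gives $|E|\ge2\tau_{J+1}+2m$. Complete expert $i$'s partition with the bin $E\cup C_{J+1,i}$, which we assign level $J+1$.

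The number $D=d^*(C_{J+1,i})\in[0,\tau_{J+1}]$ does not depend on $i$. Give outcome $1$ to exactly $k$ days of $E$, where
$$\big|k-(-1)^JD-|E|/2\big|\le m.\tag{11}$$
At least $m+1$ integers satisfy (11), and all of them lie in $[0,|E|]$. Choose one that gives the last bins a new frequency. The instance is now calibrated. Set
$$V^*=\frac{|E|}2+\sum_{t\text{ in a layer}}\max\{d_t^*,1-d^*_t\}.$$

(a) Assign level $0$ to the seed bins. A seed day lies only in bins of level at most $1$. A day of layer $j$ lies in bins of both levels $j$ and $j+1$. A day of $E$ lies only in bins of level $J+1$. The profile therefore reveals which of these groups contains the day.

Consider the following rule. On the seed and on $E$, toss a fair coin. On a layer where $d^*\le1/2$ throughout, predict $y$ and put $w_j=1$. On any other layer, predict $1-y$ and put $w_j=-1$.

Let $d$ be an admissible binary deviation, and let $e_j$ be the sum of $d^*-d$ over layer $j$. By (P3), the rule earns at least $V^*+\sum_jw_je_j$. In each bin of levels $1,\dots,J$,
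$$d(\text{head})\le d(\text{tail})+\lfloor\varepsilon|B|\rfloor.$$
Subtract this from (10) and sum over a level. Each day of layer $j-1$ lies in $n-1$ tails, so
$$e_1\ge\eta+f_1,\qquad e_j\ge(n-1)e_{j-1}+f_j.\tag{12}$$
In particular $e_j\ge2e_{j-1}\ge0$, whence $\sum_{j\le J-2}e_j\le e_{J-1}$. Since $w_{J-1}=w_J=1$, it follows that $\sum_jw_je_j\ge e_J$. Iterating (12) proves (a).

(b) Let $q^*$ have the given deviation on the seed and deviation $d^*$ on the layers. On $E$, let it be constant with total $k-(-1)^JD$. The last bins then have zero error, so $q^*\in Q_\varepsilon$. Against $q^*$, no rule earns more than $\sum_t\max\{q^*_t,1-q^*_t\}$. By (11), this is at most $V^*+s+m$.

(c) Now $q^*$ is binary on the seed. On each cell and on $E$, it is constant with an integer total. In each of these sets, place that many ones uniformly at random. Every resulting binary sequence has the same bin totals as $q^*$, and the mean is $q^*$. Hence $q^*\in\operatorname{conv}Y_\varepsilon$, and the bound in (b) applies to $V_{\rm fin}$. $\square$

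The *plain plan* uses a single pair $(N_j,\tau_j)$ at every level, with $N_j$ the least integer allowed by (P1) and by the frequencies already used. At most $ns+j-1$ integers are excluded by (P2), so
$$r\tau_j\le N_j\le r\tau_j+ns+j\qquad(j\le J-2).\tag{13}$$
At the last two levels the same holds with $R$ in place of $r$. Divide by $g^j\ge2^j$ and sum the error terms. This gives
$$N_J\le Csg^J,\qquad m\le ns+J,\tag{14}$$
where $C$ depends only on $n$ and an upper bound for $R$.

**Proposition 9.** *For fixed $n\ge3$ and $0\le\varepsilon<1/2$, we have $G_n(T,\varepsilon)=\Omega(T^\alpha)$. The bound is uniform over $\varepsilon\le1/10$.*

*Proof.* Suppose first that $\varepsilon<1/n$. Take days $b_1,\dots,b_n$ with outcome $0$ and a day $b_0$ with outcome $1$. Put $O_i=\{b_i\}$, and give expert $i$ the single bin $S\setminus\{b_i\}$. Since $\varepsilon n<1$, an admissible binary vector satisfies
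$$\sum_{k\notin\{0,i\}}d_{b_k}=d_{b_0}\quad\text{for }i=1,\dots,n.$$
Thus $d_{b_1}=\dots=d_{b_n}$ and $(n-1)d_{b_1}\le1$, so its output is zero. The real vector with $d_{b_0}=1$ and all other entries $1/(n-1)$ is admissible and balanced. Its output is $\omega=n/(n-1)$.

If $\varepsilon\ge1/n$, take only $b_1,\dots,b_n$. Give expert $i$ the bin $\{b_i\}$, and put $O_i=S\setminus\{b_i\}$. The only admissible binary vector is zero. The constant vector $\varepsilon$ is admissible and balanced, with output $\omega=n(n-1)\varepsilon$.

In both cases $\omega\ge1$. With the plain plan and $\eta=1$, Lemma 8 gives a gap of at least $(n-1)^{J-1}-O(J)$. By (14), we may take $g^J\asymp T$, and then $(n-1)^J=g^{\alpha J}\asymp T^\alpha$. For $\varepsilon\le1/10$, all constants depend only on $n$. $\square$

For $n=3$, the first seed consists of days B, C, D, and E of Table 1 in [1].

Proposition 7 of [1] removes the gap for two experts by rounding the bounds on each bin to integers. For $n\ge3$ and $\varepsilon<1/n$, that repair still leaves a gap of $\Omega(T^\alpha)$. Indeed, with the first seed and rounded allowances, the error of $q^*$ in every bin is $0$ or $\lfloor\varepsilon|B|\rfloor$.

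## 4 Many small bins and the critical tolerance

Each bin can also lose the fractional part $\{\varepsilon|B|\}$ of its allowance. To exploit this, we need many small bins with distinct frequencies. Fix $0<\varepsilon<1/2$. Call a pair $(h,\ell)$ *good* if $\gcd(h,\ell)=1$ and $\{\varepsilon(h+\ell)\}\ge\varepsilon$.

**Lemma 10.** *Let $L$ and $\Lambda$ be integers with $L$ sufficiently large and $\sqrt L\le\Lambda\le L$. For each integer $\ell\in[L,2L)$, let $I_\ell$ consist of $\Lambda$ consecutive positive integers. At least $L\Lambda/30$ of the pairs $(h,\ell)$ with $h\in I_\ell$ are good.*

*Proof.* If $\{\varepsilon k\}<\varepsilon$, then $\{\varepsilon(k+1)\}\ge\varepsilon$. So the fractional-part condition fails for at most $L(\Lambda+1)/2$ pairs. The number of pairs with a common prime factor is at most
$$\sum_{p<2L}\Big(\frac Lp+1\Big)\Big(\frac\Lambda p+1\Big)\le0.46\,L\Lambda+O(L\log L),$$
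because the sum of $p^{-2}$ over primes is less than $0.46$. At least $0.04L\Lambda-O(L\log L)$ pairs remain. $\square$

**Proposition 11.** *For every $n\ge1$ and fixed $0<\varepsilon<1/2$, we have $G_n(T,\varepsilon)=\Omega(T^{2/3})$.*

*Proof.* Let all experts make the same reports. Apply Lemma 10 with $\Lambda=L=\lfloor(T/(2R+3))^{1/3}\rfloor$, starting $I_\ell$ at $\lceil R\ell\rceil$. For each good pair, create a bin with $h$ zeros and $\ell$ ones. These bins have distinct positive frequencies and use at most $T$ days. Give any remaining days outcome $0$ and report $0$.

The largest feasible real count in a bin is $y(B)+\varepsilon|B|\le|B|/2$. The largest feasible integer count is its floor. Each bin is a single profile, and the bins impose independent constraints. Always predicting zero is therefore optimal in both problems, and the gap equals $\sum_B\{\varepsilon|B|\}\ge\varepsilon L^2/30$, where the sum is over one expert's bins. $\square$

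At the critical tolerance, the losses from small bins at different levels are amplified to comparable sizes. Adding them produces the logarithmic factor.

**Proposition 12.** *If $0<\varepsilon=\varepsilon_n<1/2$, then $G_n(T,\varepsilon)=\Omega((T\log T)^{2/3})$.*

*Proof.* Here $n\ge3$ and $g^{2/3}=n-1$. Use the seed and target from Proposition 9, full allowances, and a large $J$. Call the levels $J/2<j\le J-2$ *split*. At every other level use a single pair, chosen as in the plain plan.

*The split levels.* At a split level, $\tau_j\ge g^{j-1}$ is exponentially large in $J$. Put
$$u_j=J^{-1/3}\tau_j^{2/3},\qquad L=\lceil10(J\tau_j)^{1/3}\rceil,\qquad\Lambda=\lfloor L/J\rfloor .$$
Apply Lemma 10, starting $I_\ell$ at $\lceil r\ell\rceil$. It supplies at least $3u_j$ good pairs, all satisfying
$$r\ell\le h\le(r+1/J)\ell.\tag{15}$$
We select $\lfloor\tau_j/(4L)\rfloor$ of them, a number between $u_j/50$ and $u_j/40$.

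The numbers $u_j$ at least double from one level to the next. So fewer than $u_j$ frequencies are used in the seed and all levels up to and including $j$, and the selected pairs can be given new frequencies. Their tails use at most $\tau_j/2$ days.

The remaining $\ell\ge\tau_j/2$ days form one more tail. At least $\tau_j/(2J)-1>u_j$ integers $h$ satisfy (15) for this tail, and one of them gives a new frequency. Thus (P1) and (P2) hold. From (13), (15), and $(1+1/J)^J\le e$, we get
$$N_J=O(g^J),\qquad m=O\big(J^{-1/3}(n-1)^J\big).$$

*Condition (P3).* On a layer $j\le J/2$, the vector $d^*$ has a constant value $\delta_j$ that does not depend on $J$. For $j\ge2$,
$$\delta_j=\varepsilon+(\delta_{j-1}+\varepsilon)\tau_j/N_j .$$
By (13), $\tau_j/N_j\to1/r<1$. Hence $\delta_j$ converges to the fixed point of $\delta\mapsto\varepsilon+(\delta+\varepsilon)/r$, which is $1$. For large $J$, therefore, $d^*\ge1/2$ on layer $\lfloor J/2\rfloor$.

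For large $J$, (15) also gives $h/\ell\le(1+2\varepsilon)/(1-2\varepsilon)$. If $d^*\ge1/2$ on a tail, its value on the head is then at least $\varepsilon+(1/2+\varepsilon)\ell/h\ge1/2$. By induction, $d^*\ge1/2$ on every split layer.

*The gap.* At each split level,
$$f_j\ge\varepsilon u_j/50\ge\varepsilon J^{-1/3}(n-1)^{j-1}/50.$$
There are at least $J/2-2$ such levels. Lemma 8 gives a gap of $\Omega(J^{2/3}(n-1)^J)$, since $s+m$ has smaller order. Take $g^J\asymp T$. $\square$

Propositions 6, 9, 11, and 12, with (1), prove Theorem 1.

*Proof of Corollary 2.* For $0\le\varepsilon\le1/10$, Theorem 1 gives $G_n(T,\varepsilon)/T\asymp e^{-(1-\alpha)\log T}$ uniformly. In this range $1-\alpha=\log r/\log g\asymp\varepsilon$. This settles the horizons with $\varepsilon_T\le1/10$.

Along the remaining horizons, $\varepsilon_T\log T\to\infty$. For each fixed $J$, inequality (8) gives $G_n(T,\varepsilon_T)\le2T(9/11)^J+O_{n,J}(1)$ there. Since $J$ is arbitrary, the gap is $o(T)$. $\square$

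## 5 Improving on the exponent $\alpha$ is NP-hard

The value $V_{\rm mean}$ is computable in polynomial time by linear programming [2]. The amplification lemma also limits every other polynomial-time method. The input is the full table of rational reports.

**Theorem 13 (Hardness).** *Fix $n\ge3$, a rational $0<\varepsilon<1/2$, and $\gamma>0$. On calibrated instances with the classification payoff, it is NP-hard to approximate $V_{\rm fin}$ within $T^{\alpha-\gamma}$.*

*Proof.* We reduce from three-dimensional matching, which is NP-complete [4]. Given disjoint sets $X_1,X_2,X_3$ of size $k$ and $M$ triples in $X_1\times X_2\times X_3$, one must decide whether some of the triples cover every element exactly once. We say that a binary deviation *flips* day $t$ if $d_t=1$.

*A module.* Create a day with outcome $0$ for each triple. Assign distinct integers $\mu_v\in(M,M+3k]$ to the $3k$ elements $v$. Put $b=6(M+3k)$ and $c=\lfloor\varepsilon b\rfloor$. For $v\in X_i$, give expert $i$ a bin $B_v$ of size $b$. It consists of the days of the triples containing $v$, together with new private days, as follows.

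- If $v\in X_1$, the bin has $\mu_v$ ones. Mark $\mu_v+c-1$ of its private zeros.
- If $v\in X_2\cup X_3$, the bin has $\mu_v$ zeros. Let $\nu_v$ of them be private, and mark $\nu_v+c+1$ of its ones.

There are enough days to mark because $c<b/2$. The $3k$ frequencies are distinct.

Let $Z_0$ and $Z_1$ be the sets of marked zeros and marked ones. Add a set $U$ of new zeros, and give expert 1 the further bin $Z_1\cup U$. Here $|U|\ge3|Z_1|$ is the least size that gives this bin a new frequency. Put $c'=\lfloor\varepsilon|Z_1\cup U|\rfloor$, so that $|Z_1|+c'\le|U|$.

The module's output set is $Z_0\cup U$, and it is assigned to expert 2. Every admissible binary vector satisfies
$$d(Z_0\cup U)\le d(Z_0)+d(Z_1)+c'\le|Z_0|+|Z_1|+c'=:\omega_0 .$$
Equality requires every marked day to be flipped. In that case (2) allows at most one flipped triple through each element of $X_1$. It also requires at least one through each element of $X_2\cup X_3$. The flipped triples therefore form a perfect matching.

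Conversely, suppose a perfect matching exists. Flip its triples, all marked days, and $|Z_1|+c'$ days of $U$. Also flip the ones of $B_v$ for $v\in X_1$, and the private zeros of $B_v$ for $v\in X_2\cup X_3$. The two sides of each $B_v$ then differ by exactly $c$, and those of $Z_1\cup U$ differ by $c'$. Thus $\omega_0$ is attained exactly when a perfect matching exists.

*The seed.* Take $n$ disjoint modules, one for each cyclic shift of the expert labels. Each expert $i$ then has one output set $O_i$ and one copy of every bin. Let $s_0$ be the number of days so far, and add $\lceil s_0^2/\varepsilon\rceil$ padding days with outcome $0$.

For each $i$, put all days outside $O_i$ and outside expert $i$'s existing bins into one more bin. Its frequency is below $1/s_0$, while every other bin has frequency at least $1/s_0$. Its constraints hold whenever no padding day is flipped.

We now have a seed of polynomial size $s$. Set $\omega=n\omega_0$. If a perfect matching exists, a balanced admissible binary vector has output $\omega$. Otherwise every admissible binary vector has output at most $\omega-1$.

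*Amplification.* We may assume $\gamma<\alpha$. Use the plain plan and rounded allowances, with
$$J=\lceil(2/\gamma)\log_2s\rceil,\qquad T=5n(s+N_J).$$
By (14), $T=O(sg^J)$, so the instance and $V^*$ can be computed in polynomial time. By Lemma 8, $V_{\rm fin}\le V^*+s+m$ if a perfect matching exists, and $V_{\rm fin}\ge V^*+(n-1)^{J-1}$ otherwise.

Now $s+m=O(s)$ and $(n-1)^J\ge s^2$. Moreover,
$$T^{\alpha-\gamma}=O\big(s(n-1)^J2^{-\gamma J}\big)=O\big((n-1)^J/s\big).$$
For large $s$, an approximation within $T^{\alpha-\gamma}$ therefore distinguishes the two cases. $\square$

For rational $\varepsilon\le\varepsilon_n$ in this range, Theorems 1 and 13 show that the linear program has the best error exponent attainable in polynomial time, unless P = NP.

## 6 Context, verification, and status

The closest earlier work is Somu's note [1]. Its analysis of tolerance treats one five-day instance and gives an exact repair for two experts. Its replication bound has a constant that depends on the instance. Theorem 1 holds over all calibrated instances, and our first seed generalizes part of Somu's table. The benchmark and its linear program are due to Guo, Li, and Mu [2].

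Lemma 3 is the argument of Beck and Fiala [3]; Bansal [5] develops randomized iterated rounding much further. Such rounding permits an additive violation of each constraint. Our upper bound measures the cost of making room for that violation in bins of all sizes. General proximity theorems [6] depend on subdeterminants and do not use the tolerance.

The scarcity of distinct frequencies among small bins is also known. Dimitriadis et al. [7] proved an $O(T^{2/3})$ bound on the number of values of a binary isotonic fit. Rossellini, Barber, Ren, and Soloff [8] found the sharp constant by counting Farey fractions, and noted that the bound covers every exactly calibrated forecast.

Wang and Yang [9] use Farey counting to obtain a $\Theta(T^{1/3})$ integrality gap for calibration distance. The coprimality estimate in Lemma 10 is of the same standard kind. Qiao [10] proves hardness results for calibration distance. That problem varies the forecasts, whereas ours varies the outcomes.

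The contributions claimed here are the damping inequality of Lemma 5, the matching amplification construction, and the rates, threshold, and hardness that follow from them. The proofs use no computer calculation and have not been externally reviewed.

The number of experts is fixed throughout, and the constants are not optimized. For $\varepsilon>\varepsilon_n$, we do not determine whether a polynomial-time method can improve on the exponent $2/3$ when $n\ge3$.

## References

[1] A. Somu. *Five Days Are Enough: A Sharp Finite-Sample Gap in Calibrated Forecast Aggregation*. Research draft.

[2] X. Guo, Y. Li, and Y. Mu. *Robust Aggregation of Calibrated Forecasts*. arXiv:2606.31020, 2026.

[3] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

[4] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103. Plenum, 1972.

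[5] N. Bansal. *On a Generalization of Iterated and Randomized Rounding*. arXiv:1811.01597, 2018.

[6] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

[7] T. Dimitriadis, L. Dümbgen, A. Henzi, M. Puke, and J. Ziegel. Honest calibration assessment for binary outcome predictions. *Biometrika*, 110(3), 2023.

[8] R. Rossellini, R. F. Barber, Z. Ren, and J. A. Soloff. *An Analysis of Binary Isotonic Regression: Degrees of Freedom and Implications for Calibration*. arXiv:2607.27301, 2026.

[9] Z. Wang and X. Yang. *Sharp Integrality Gaps in Calibration Distance*. arXiv:2610.05679, 2026.

[10] M. Qiao. *Computational and Statistical Hardness of Calibration Distance*. arXiv:2603.18391, 2026.
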